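# Linearity at More Than One Power in $L^k$-Quantile Regression: Strict Shape Contraction and a Location–Scale Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^k$-quantile regression family connects quantile regression ($k=1$) with expectile regression ($k=2$), and the power $k$ is often tuned to balance robustness and efficiency. Each candidate power, however, brings its own linearity assumption. This work determines when those assumptions are compatible. For responses with finite variance and continuous covariates, the set of powers in $[1,2]$ whose conditional $L^k$-quantiles are linear at all levels is shown to be empty, a single point, or the whole interval. The last case occurs exactly for the linear location–scale model, and every single point occurs for some model. The result follows from a contraction theorem that needs no linear structure. Under an explicit weighting of the levels, every standardized $L^k$-quantile curve has unit norm, and along a Lipschitz path of such curves the speed strictly decreases with $k$ unless it vanishes. A closed-form example shows that no uniform contraction factor is possible.

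## 1. Introduction

Covariates often change the spread and shape of a response as well as its mean. Quantile regression (Koenker and Bassett, 1978) and expectile regression (Newey and Powell, 1987) describe such effects through coefficients that vary with a level $\tau$. Both belong to the M-quantile class of Breckling and Chambers (1988). The asymmetric power loss joins them in a one-parameter family, studied by Efron (1991), Chen (1996), Daouia et al. (2019) and Jiang et al. (2021), among others.

More recently, Atanane et al. (2026) developed distributed variable selection for linear $L^k$-quantile regression. They fit four powers to the same data, note that different powers have different estimands, and recommend selecting $k$ together with the penalty. Their oracle theory assumes a linear conditional $L^k$-quantile at the power in use. Their simulations use a linear location–scale model, where this assumption holds for every $\tau$ and $k$. This suggests a question: **which other models are linear at more than one power?**

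Earlier comparisons between powers are of two kinds. The first concerns a single distribution. Jones (1994) showed that M-quantiles are quantiles of a transformed law. Koenker (1993), Bernardi et al. (2017) and Bignozzi et al. (2022) identified Student laws whose curves coincide at two integer powers. The second kind concerns regression. Yao and Tong (1996) used a location–scale model to match expectiles with quantiles, and Schulze Waltrup et al. (2015) compared the two regression methods. To our knowledge, it has not been shown that simultaneous linearity forces the location–scale form, even for quantiles and expectiles.

We prove this for every pair of powers in $[1,2]$. If the conditional $L^k$-quantiles are linear at all levels for two different powers, however close, the model is a linear location–scale model. We also construct, for each $k$, a model that is linear at that power and no other. Outside the location–scale family, the power of a linear $L^k$-quantile process is therefore determined by the data-generating law. The main step is an inequality for general paths of distributions: raising the power preserves the measured size of a change in scale and strictly reduces that of a change in shape.

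Several of our tools are known. The transform identity in Lemma 1 comes from the theory of stable-weighted random means (Lamperti, 1958; Vershik et al., 2001; James et al., 2008; Pitman, 2018). Our Hilbert space uses the reweighted pair in the zero-bias construction of Goldstein and Reinert (1997). One step is a one-dimensional version of the continuity-equation bound in Ambrosio et al. (2008, Theorem 8.3.1). The new ingredient is a covariance identity, Lemma 2, which turns a change of power into an orthogonal projection.

Section 2 introduces the model and the weighted norm. Section 3 states the results, Section 4 works through two examples, and Section 5 discusses their scope. Proofs are collected in the Appendix.

## 2. Methodology

Let $Y$ have distribution $F$, mean $\mu(F)$ and standard deviation $\sigma(F)\in(0,\infty)$. For $\tau\in(0,1)$ and $1\le k\le2$, the $L^k$-quantile $Q_{\tau,k}(F)$ minimizes $\mathbb E\,\ell_{\tau,k}(Y-\theta)$ over $\theta$, where
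$$\ell_{\tau,k}(s)=|\tau-\mathbf 1\{s<0\}|\,|s|^k .$$
Throughout, $\eta=k-1$. For $k=1$ we take the left-continuous quantile function. For $k>1$, $Q_{\tau,k}(F)$ is the unique root of
$$\tau\,u^+(\theta)=(1-\tau)\,u^-(\theta),\qquad u^+(\theta)=\mathbb E(Y-\theta)_+^{\eta},\quad u^-(\theta)=\mathbb E(\theta-Y)_+^{\eta}.\tag{2.1}$$

Let $F_x$ be the conditional law of the response at $x\in\mathcal X\subset\mathbb R^p$. One coordinate of $x$ may be an intercept. Write $\mu(x)=\mu(F_x)$ and $\sigma(x)=\sigma(F_x)$. The set of **linear powers** is
$$\mathcal K=\bigl\{k\in[1,2]:\ Q_{\tau,k}(F_x)=x^\top\beta(\tau,k)\text{ on }(0,1)\times\mathcal X\text{ for some }\beta(\cdot,k)\bigr\}.$$
The **linear location–scale model** is
$$Y=x^\top\bar\beta+(x^\top\gamma)\,\varepsilon,\qquad x^\top\gamma>0,\tag{2.2}$$
where $\varepsilon$ has mean zero, variance one, and a law not depending on $x$. By equivariance, (2.2) gives $\mathcal K=[1,2]$.

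To compare powers, we weight the levels by
$$\omega_k(\tau)=\frac{\sin\pi\eta}{\pi\eta(1-\eta)}\cdot\frac{1}{1-4\tau(1-\tau)\sin^2(\pi\eta/2)},\tag{2.3}$$
with limiting values $\omega_1(\tau)=1$ and $\omega_2(\tau)=(2\tau-1)^{-2}$. Let $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ denote the inner product and norm of $L^2(\omega_k(\tau)\,d\tau)$. The **shape curve** of $F$ is
$$e_k(F)(\tau)=\frac{Q_{\tau,k}(F)-\mu(F)}{\sigma(F)}.$$
It is unchanged by shifts and positive rescalings of $Y$. For a path of laws $(F_t)_{0\le t\le1}$, the **shape speed** is
$$v_k(t)=\Bigl\|\frac{d}{dt}e_k(F_t)\Bigr\|_k.$$
It exists for almost every $t$ whenever $t\mapsto e_k(F_t)$ is Lipschitz in $\|\cdot\|_k$. If $t$ is a covariate, $v_k(t)$ measures the part of its marginal effect that is not a change of location or scale.

## 3. Population Theory

The regression results use two assumptions.

**Assumption 1.** For every $x\in\mathcal X$, $0<\sigma(x)<\infty$.

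**Assumption 2.**

(i) Any two points of $\mathcal X$ are joined by a Lipschitz path in $\mathcal X$.

(ii) No nonzero quadratic form vanishes on $\mathcal X$.

**Remark 1.** No density is required, and the laws $F_x$ may have atoms. Assumption 2 holds when the non-intercept covariates range over a connected open set, or over a convex set with nonempty interior. It also covers Lipschitz basis expansions of such covariates when the pairwise products of the basis functions are linearly independent.

The first result explains the choice of weight.

**Theorem 1 (Sum rules).** *Let $1\le k\le2$.*

*(i) **Mean and variance.** Every $F$ with finite positive variance satisfies*
$$\int_0^1\{Q_{\tau,k}(F)-\mu(F)\}^2\,\omega_k(\tau)\,d\tau=\sigma^2(F).$$
*For $k<2$, it also satisfies $\mu(F)=(2-k)\int_0^1Q_{\tau,k}(F)\,\omega_k(\tau)\,d\tau$.*

*(ii) **Regression form.** Under Assumptions 1 and 2, if $k\in\mathcal K$, then $\mu(x)=x^\top\bar\beta$ for a unique $\bar\beta$, and $\sigma^2(x)=x^\top\Sigma x$, where*
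$$\Sigma=\int_0^1\{\beta(\tau,k)-\bar\beta\}\{\beta(\tau,k)-\bar\beta\}^\top\omega_k(\tau)\,d\tau.\tag{3.1}$$
*The matrix $\Sigma$ is the same for all $k\in\mathcal K$.*

**Remark 2.** For $1<k<2$, part (i) restates known facts about stable-weighted means in terms of $L^k$-quantiles; compare James et al. (2008, Theorem 4.2 and equations (13) and (17)). On the logit scale, $(2-k)\omega_k$ is the Talacko–Zolotarev density discussed by Pitman (2018, Section 3.1).

Thus all shape curves lie on a unit sphere. The next theorem compares their motion at different powers.

**Theorem 2 (Strict contraction of shape).** *Let $1\le k_1<k_2\le2$, and let $(F_t)_{0\le t\le1}$ have finite positive variances. Suppose that $t\mapsto e_{k_1}(F_t)$ is Lipschitz. Then:*

*(i) **Regularity.** The map $t\mapsto e_{k_2}(F_t)$ is Lipschitz.*

*(ii) **Contraction.** For almost every $t$,*
$$v_{k_2}(t)<v_{k_1}(t)\qquad\text{or}\qquad v_{k_2}(t)=v_{k_1}(t)=0.$$

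In a linear model, the shape speed is determined by $\Sigma$ and so cannot depend on the power. Together with Theorem 2, this answers the question of Section 1.

**Theorem 3 (Rigidity of the linear model).** *Let Assumptions 1 and 2 hold. Then $\mathcal K$ is empty, a single point, or $[1,2]$. Moreover, the following are equivalent:*

*(a) $\mathcal K$ contains two different powers;*

*(b) $\mathcal K=[1,2]$;*

*(c) the linear location–scale model (2.2) holds;*

*(d) $\mathcal K$ is nonempty and $\sigma(x)$ is linear in $x$.*

The model $Y=t^2+\varepsilon$, with $x=(1,t)^\top$, has $\mathcal K=\varnothing$. Every remaining possibility also occurs.

**Theorem 4 (Models with one linear power).** *For each $k\in[1,2]$, there is a model with an intercept and one covariate, satisfying Assumptions 1 and 2 and having positive continuous conditional densities, for which $\mathcal K=\{k\}$.*

Above the linear power, the departure from linearity has an explicit lower bound.

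**Corollary 1 (Misspecification at higher powers).** *Under Assumptions 1 and 2, let $k^\star\in\mathcal K$, and suppose that $x_t=(1-t)x_0+tx_1$ belongs to $\mathcal X$ for $0\le t\le1$. Put $\sigma_t=\sigma(x_t)$ and $\rho_k=\langle e_k(F_{x_0}),e_k(F_{x_1})\rangle_k$. If $\rho_{k^\star}<1$, then $\rho_k>\rho_{k^\star}$ for every $k\in(k^\star,2]$, and*
$$\bigl\|Q_{\cdot,k}(F_{x_t})-(1-t)Q_{\cdot,k}(F_{x_0})-tQ_{\cdot,k}(F_{x_1})\bigr\|_k\ \ge\ \frac{t(1-t)\,\sigma_0\sigma_1\,(\rho_k-\rho_{k^\star})}{(1-t)\sigma_0+t\sigma_1}.$$

**Remark 3 (An equation for the linear power).** On such a segment, (3.1) gives
$$v_k(t)^2=\frac{1}{\sigma_t}\,\frac{d^2\sigma_t}{dt^2},\qquad k\in\mathcal K.\tag{3.2}$$
The right side involves only the conditional variance. By Theorem 2, when it is positive, at most one power can satisfy this equation along the segment.

**Remark 4 (Finite grids of levels).** Theorem 3 concerns the whole coefficient process, and finitely many pairs $(\tau,k)$ do not force its conclusion. Let $f$ be the standard normal density. Choose a nonzero bounded function $h$ of compact support that is orthogonal to $1$, $y$, $y^2$ and the finitely many scores $\ell'_{\tau,k}(y-Q_{\tau,k}(f))$. For small $|t|$, the densities $f+th$ have different shapes, but they have the same $L^k$-quantiles at all the chosen pairs.

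## 4. Illustrations

### 4.1 A heteroscedastic benchmark

Atanane et al. (2026) simulate from
$$Y=X_6+X_{12}+X_{15}+X_{20}+0.7X_1\varepsilon,\qquad 0<X_1<1,$$
with normal or $t(5)$ errors. After standardizing $\varepsilon$, this has the form (2.2). By Theorem 3, models of this form are the only ones with finite positive conditional variance on this design for which their four powers are all correctly specified at every level. By Theorem 1, the coefficient of the scale variable satisfies
$$\int_0^1\beta_1(\tau,k)^2\,\omega_k(\tau)\,d\tau=0.49\operatorname{Var}(\varepsilon),\qquad 1\le k\le2.$$

### 4.2 A model with changing shape

For $|t|<1$ and $0<\alpha<1$, let $Y$ take the values $-1,t,1$ with probabilities $r,\alpha,r$, where $r=(1-\alpha)/2$. The quantiles are linear in $t$, the mean is $\alpha t$, and the variance is $(1-\alpha)(1+\alpha t^2)$. Hence $\mathcal K=\{1\}$, and (3.2) gives $v_1(t)^2=\alpha/(1+\alpha t^2)^2$.

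Put $d(\tau)=\tau r+(1-\tau)(1-r)$. Solving (2.1) yields
$$Q_{\tau,2}-\alpha t=\begin{cases} r(2\tau-1)(1-\alpha t)/d(\tau),&Q_{\tau,2}\ge t,\\[2pt] r(2\tau-1)(1+\alpha t)/d(1-\tau),&Q_{\tau,2}\le t.\end{cases}$$
The logarithmic derivatives in $t$ of the two branches are $-\alpha/(1-\alpha t)$ and $\alpha/(1+\alpha t)$. The squared shape speed is the variance of this logarithmic derivative under the probability measure $e_2(F_t)^2\omega_2\,d\tau$. By (A.7) below, the first branch has mass $(1-t)(1-\alpha t)/\{2(1+\alpha t^2)\}$. Therefore
$$\frac{v_2(t)^2}{v_1(t)^2}=\frac{\alpha(1-t^2)}{1-\alpha^2t^2}<1.$$

The ratio tends to one as $\alpha\to1$, locally uniformly in $t$. Since $v_{k_2}/v_{k_1}\ge v_2/v_1$ almost everywhere, Theorem 2 cannot hold with a distribution-free factor smaller than one for any pair of powers.

## 5. Discussion

Within the location–scale model, changing $k$ changes robustness and efficiency while preserving correct specification. Outside that model, at most one power has a linear coefficient process. At every other power there are levels at which a linear fit estimates a design-dependent projection, as Angrist et al. (2006) describe for $k=1$. Oracle results that assume correct specification do not cover those fits.

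Several questions remain. The proof uses finite variance, although $L^k$-quantiles exist under a moment of order $k-1$. Assumption 2 excludes purely discrete designs and polynomial bases such as $(1,t,t^2)$. For mixed designs, Theorem 3 still applies along every line segment in $\mathcal X$, with the segment parameter as covariate. Finally, the results identify the linear power at the population level but give no rate for estimating it.

## Appendix A. Proofs

Complex powers and logarithms are principal, and $z,w\in\mathbb C\setminus\mathbb R$. In Lemmas 1–4, $Y\sim F$ has mean zero and variance one, and $0\le\eta<1$. Set
$$G(z)=\mathbb E(z-Y)^\eta,\qquad A(z)=\mathbb E\int_0^Y(Y-y)(z-y)^{\eta-2}\,dy.$$
The classical beta identities that we use are listed in Lemma 5 of Appendix B.

**Lemma 1.** *The function $(1-\eta)\omega_k$ is a probability density. Let $T$ have this density, and put $M=Q_{T,k}(F)$ and $L(z)=\mathbb E\log(z-M)$. Then $\mathbb EM=0$, $\mathbb EM^2=1-\eta$, and*
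$$G=e^{\eta L},\qquad G(z)\,\mathbb E\frac1{z-M}=\mathbb E(z-Y)^{\eta-1},\qquad A=\frac{z^\eta-e^{\eta L}}{\eta(1-\eta)}.\tag{A.1}$$
*For $\eta=0$, the last expression is read as $\log z-L$. The law of $M$ determines $F$.*

### Proof of Lemma 1

For $\eta=0$, $M\sim F$, and the formula for $A$ is Taylor's formula. Let $\eta>0$. Direct differentiation gives
$$\frac{d}{d\tau}\arg\{\tau+e^{i\pi\eta}(1-\tau)\}=-\pi\eta(1-\eta)\,\omega_k(\tau).$$
The argument decreases from $\pi\eta$ to $0$, so $(1-\eta)\omega_k$ integrates to one.

The function $G$ is holomorphic in the upper half-plane and continuous on its closure, with boundary values $u^-+e^{i\pi\eta}u^+$. It has no zeros there, and $0\le\arg G\le\pi\eta$. By (2.1), $M>\theta$ exactly when $T>u^-(\theta)/\{u^-(\theta)+u^+(\theta)\}$. Hence
$$\arg G(\theta)=\pi\eta\,\mathbb P(M>\theta).\tag{A.2}$$
A bounded harmonic function is the Poisson integral of its boundary values, so $\arg G(z)=\eta\,\mathbb E\arg(z-M)$. Differentiating gives $G'/G=\eta\,\mathbb E(z-M)^{-1}$, which is the second identity in (A.1). The lower half-plane follows by conjugation.

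Now let $z=iy$ with $y\to\infty$. For $a\in\{\eta,\eta-1\}$, Taylor's formula and dominated convergence give
$$\mathbb E(z-Y)^a=z^a\Bigl\{1+\frac{a(a-1)}{2z^2}+o(y^{-2})\Bigr\}.$$
Dividing these two expansions, we obtain
$$\mathbb E\,\frac{y^2-iyM}{y^2+M^2}=\mathbb E\,\frac z{z-M}=1-\frac{1-\eta}{y^2}+o(y^{-2}).$$
The real part and monotone convergence give $\mathbb EM^2=1-\eta$. The imaginary part then gives $\mathbb EM=0$.

It follows that $L$ is finite. The function $Ge^{-\eta L}$ is constant, and the constant is one by the limit $z\to i\infty$. Taylor's formula gives $G=z^\eta+\eta(\eta-1)A$, which completes (A.1).

Finally, the law of $M$ determines $G''$, and hence $\mathbb E(z-Y)^{\eta-2}$. Lemma 5(c), with $a=2-\eta$ and $\delta=1-\eta$, recovers the Stieltjes transform of $F$. ∎

Let $Y'$ be an independent copy of $Y$ and let $\Delta=Y'-Y$. Independently, let $S\sim\mathrm{Beta}(2-\eta,\eta)$, with $S=1$ when $\eta=0$. Define a probability measure $\mathbb P^*$ by $\mathbb E^*[\,\cdot\,]=\mathbb E[\Delta^2\,\cdot\,]/2$, and put
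$$Z=Y+S\Delta,\qquad \xi_z=\frac{(z-Y)^{\eta-1}}{z-Z},\qquad \chi_z=\frac{G(z)}{\sqrt{1-\eta}}\Bigl\{\frac1{z-M}-\mathbb E\frac1{z-M}\Bigr\}.$$

**Lemma 2.** *For all nonreal $z,w$,*
$$(1-\eta)\,\Delta\,\mathbb E[\xi_z\mid Y,Y']=(z-Y')^{\eta-1}-(z-Y)^{\eta-1},\tag{A.3}$$
$$\mathbb E[\chi_z\chi_w]=\mathbb E^*[\xi_z\xi_w].\tag{A.4}$$

### Proof of Lemma 2

Identity (A.3) is immediate for $\eta=0$. Otherwise, let $P\sim\mathrm{Beta}(1-\eta,\eta)$. The density of $S$ is $s/(1-\eta)$ times that of $P$. For fixed $Y,Y'$, Lemma 5(a) therefore gives
$$(1-\eta)\,\Delta\,\mathbb E_S\frac1{z-Z}=\mathbb E_P\frac{z-Y}{z-Y-P\Delta}-1=(z-Y)^{1-\eta}(z-Y')^{\eta-1}-1.$$
Multiplying by $(z-Y)^{\eta-1}$ proves (A.3).

By continuity, it suffices to prove (A.4) for $z\ne w$. Write $g(z)=\mathbb E(z-Y)^{\eta-1}$. Partial fractions and (A.1) give
$$\begin{aligned}(1-\eta)\,\mathbb E[\chi_z\chi_w]&=\frac{g(z)G(w)-G(z)g(w)}{w-z}-g(z)g(w)\\&=\mathbb E\Bigl[(z-Y)^{\eta-1}(w-Y')^{\eta-1}\Bigl\{\frac{(w-Y')-(z-Y)}{w-z}-1\Bigr\}\Bigr]\\&=-\frac{\mathbb E[\Delta\,(z-Y)^{\eta-1}(w-Y')^{\eta-1}]}{w-z}.\end{aligned}\tag{A.5}$$
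On the other hand,
$$\xi_z\xi_w=\frac{(w-Y)^{\eta-1}\xi_z-(z-Y)^{\eta-1}\xi_w}{w-z}.$$
Applying (A.3) to both terms yields
$$(1-\eta)\,\mathbb E^*[\xi_z\xi_w]=\frac{\mathbb E\bigl[\Delta\{(w-Y)^{\eta-1}(z-Y')^{\eta-1}-(z-Y)^{\eta-1}(w-Y')^{\eta-1}\}\bigr]}{2(w-z)}.$$
Interchanging $Y$ and $Y'$ in the first term shows that this equals (A.5). ∎

Next fix $0\le\eta_1<\eta_2<1$ and put $\delta=\eta_2-\eta_1$. A subscript $j$ refers to $\eta_j$. Let $R\sim\mathrm{Beta}(2-\eta_2,\delta)$ be independent of $(Y,Y',S_1)$. By Lemma 5(b), we may take $S_2=S_1R$.

Let $\mathcal H_j\subset L^2(\mathbb P^*)$ be the closed real span of the real and imaginary parts of the $\xi_{j,z}$. Define $\mathcal E_j$ in the same way from the $\chi_{j,z}$. Both families are closed under conjugation. Thus (A.4) gives a linear isometry $J_j$ from $\mathcal E_j$ onto $\mathcal H_j$ that sends the real and imaginary parts of $\chi_{j,z}$ to those of $\xi_{j,z}$.

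For $\pm\operatorname{Im}z>0$, define the fractional integral
$$\mathcal Ih(z)=\frac1{\mathrm B(\delta,2-\eta_2)}\int_0^{\pm i\infty}h(z+\zeta)\,\zeta^{\delta-1}\,d\zeta.$$

**Lemma 3.** *We have*
$$\mathcal IA_1=A_2,\qquad (\mathcal I\xi_{1,\cdot})(z)=\mathbb E[\xi_{2,z}\mid Y,Y',S_1].\tag{A.6}$$

### Proof of Lemma 3

By Lemma 5(c), $\mathcal I$ maps $(z-y)^{\eta_1-2}$ to $(z-y)^{\eta_2-2}$ for real $y$. The bound
$$|z+\zeta-y|^{\eta_1-2}\le(|\operatorname{Im}z|+|\zeta|)^{\eta_1-2}$$
justifies Fubini's theorem here and below. This proves the first identity.

Let $W_j\sim\mathrm{Beta}(1,1-\eta_j)$ be independent of all other variables. Lemma 5(a) gives
$$\xi_{j,z}=\mathbb E_{W_j}(z-Y-W_jS_j\Delta)^{\eta_j-2}.$$
By Lemma 5(b), $W_2R$ has the law of $W_1$. Consequently,
$$(\mathcal I\xi_{1,\cdot})(z)=\mathbb E_{W_1}(z-Y-W_1S_1\Delta)^{\eta_2-2}=\mathbb E_R\,\mathbb E_{W_2}(z-Y-W_2RS_1\Delta)^{\eta_2-2}=\mathbb E_R\,\xi_{2,z}.$$
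This is the second identity. ∎

**Lemma 4.** *Every element of $\mathcal H_1\cap\mathcal H_2$ is constant $\mathbb P^*$-almost surely.*

### Proof of Lemma 4

Elements of $\mathcal H_1$ are functions of $(Y,Y',S_1)$, and elements of $\mathcal H_2$ are functions of $(Y,Z_2)$. A common element therefore has the form
$$\psi=g(Y,Y',S_1)=h(Y,\,Y+RS_1\Delta).$$
The variable $R$ has a positive density on $(0,1)$. Hence, for $\mathbb P^*$-almost every $(y,y',s)$, the function $h(y,\cdot)$ equals $g(y,y',s)$ at Lebesgue-almost every point between $y$ and $y+s(y'-y)$. For fixed $y$, any two such intervals on the same side of $y$ overlap. It follows that
$$\psi=c_+(Y)\,\mathbf 1\{Y'>Y\}+c_-(Y)\,\mathbf 1\{Y'<Y\}$$
for some functions $c_\pm$.

By (A.3), $\mathbb E[\xi_{1,z}\mid Y,Y']$ is symmetric in $(Y,Y')$. This property passes to the closed span. Thus $c_+(y)=c_-(y')$ for $F\otimes F$-almost all pairs $y<y'$.

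On each rectangle $(-\infty,\theta]\times(\theta,\infty)$ of positive product measure, a function of $y$ equals a function of $y'$, so both are constant. Any two such rectangles overlap in positive measure. Those with rational $\theta$ cover $\{y<y'\}$ up to a null set. Hence $\psi$ is constant on $\{Y<Y'\}$, and symmetry completes the proof. ∎

### Proof of Theorem 1

(i) By equivariance, assume that $F$ has mean zero and variance one. For $k<2$, apply Lemma 1.

For $k=2$, put $D(\theta)=\mathbb E|Y-\theta|$. By (2.1), the level $\tau(\theta)$ of $\theta$ satisfies $2\tau(\theta)-1=\theta/D(\theta)$. This function is nondecreasing and locally Lipschitz. Under the substitution $\tau=\tau(\theta)$,
$$Q_{\tau,2}^2\,\omega_2(\tau)\,d\tau=\tfrac12\{D(\theta)-\theta D'(\theta)\}\,d\theta=\mathbb E[Y\mathbf 1\{Y>\theta\}]\,d\theta.\tag{A.7}$$
Since $\mathbb EY=0$, the right side integrates to $\mathbb EY^2=1$. We also note that the standardized expectile curve determines $D$, and hence $F$, as in Newey and Powell (1987).

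(ii) The mean is linear by part (i) when $k<2$, and by $Q_{1/2,2}=\mu$ when $k=2$. Assumption 2(ii) implies that $\mathcal X$ spans $\mathbb R^p$. Hence $\bar\beta$ is unique, and each coordinate of $\beta(\cdot,k)-\bar\beta$ is a linear combination of finitely many square-integrable curves. Part (i) now gives $\sigma^2(x)=x^\top\Sigma x$. By Assumption 2(ii), this identity determines $\Sigma$. ∎

### Proof of Theorem 2

Standardize every $F_t$ to have mean zero and variance one. Steps 1–4 treat $k_2<2$. A dot denotes differentiation in $t$.

*Step 1: differentiating the transforms.* With a fixed variable $T$ as in Lemma 1, the path $M_1=Q_{T,k_1}(F_t)$ is Lipschitz in $L^2$. Let $\mathcal D\subset(0,1)$ be its set of differentiability points, which has full measure. On this set,
$$\mathbb E\dot M_1^2=(1-\eta_1)v_{k_1}^2,\qquad \mathbb E\dot M_1=0,\qquad \mathbb E[M_1\dot M_1]=0.$$

Regard the last expression in (A.1) as a function of $M$ on the convex set of mean-zero variables with $\|M\|_2\le1$. It is Fréchet differentiable, because $m\mapsto\log(z-m)$ has a bounded second derivative. Its derivative in a mean-zero direction $N$ is
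$$\frac{e^{\eta_1L(z)}}{1-\eta_1}\,\mathbb E\frac N{z-M}=\frac{e^{\eta_1L(z)}}{1-\eta_1}\,\mathbb E\frac{NM}{z(z-M)}.\tag{A.8}$$
Jensen's inequality gives $|e^{\eta_1L(z)}|\le(|z|+1)^{\eta_1}$. Thus, for $\zeta$ on the ray defining $\mathcal I$,
$$|A_1(z+\zeta;F_t)-A_1(z+\zeta;F_s)|\le C\,|t-s|\,(1+|\zeta|)^{\eta_1-2},$$
with $C$ locally uniform in $z$. By Lemma 3 and dominated convergence, $A_2(z;F_t)$ is Lipschitz in $t$, locally uniformly in $z$, and $\dot A_2=\mathcal I\dot A_1$ on $\mathcal D$.

*Step 2: changing the power by projection.* Fix $t\in\mathcal D$ and use the spaces associated with $F_t$. Project $\dot M_1/\sqrt{1-\eta_1}$ onto $\mathcal E_1$, and let $\psi_1\in\mathcal H_1$ be the image of this projection under $J_1$. By (A.8),
$$\|\psi_1\|\le v_{k_1}(t),\qquad \dot A_1(z)=\mathbb E^*[\psi_1\xi_{1,z}].\tag{A.9}$$

Let $\psi_2$ be the orthogonal projection of $\psi_1$ onto $\mathcal H_2$. Since $\psi_1$ depends only on $(Y,Y',S_1)$, applying $\mathcal I$ and (A.6) gives
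$$\dot A_2(z)=\mathbb E^*[\psi_1\xi_{2,z}]=\mathbb E^*[\psi_2\xi_{2,z}].$$
Write $b(M_2)=\sqrt{1-\eta_2}\,J_2^{-1}\psi_2$, which has mean zero. By (A.1), $\dot A_2=-G_2\dot L_2/(1-\eta_2)$. Hence
$$\dot L_2(z)=-\mathbb E\frac{b(M_2)}{z-M_2},\qquad \mathbb E\,b(M_2)^2=(1-\eta_2)\|\psi_2\|^2.\tag{A.10}$$

*Step 3: strictness.* Multiply the identity in (A.9) by $z^{2-\eta_1}$ and let $z\to i\infty$ along the imaginary axis. The variables $z^{2-\eta_1}\xi_{1,z}$ tend boundedly to one. Using (A.8) on the other side, we find
$$\mathbb E^*\psi_1=\frac{\mathbb E[M_1\dot M_1]}{1-\eta_1}=0.$$
We have $\|\psi_2\|\le\|\psi_1\|\le v_{k_1}(t)$. If both are equalities, then $\psi_1=\psi_2$. By Lemma 4 this common element is constant, and so it is zero. Therefore
$$\|\psi_2\|<v_{k_1}(t)\qquad\text{or}\qquad\|\psi_2\|=v_{k_1}(t)=0.\tag{A.11}$$

*Step 4: returning to the curves.* For $\epsilon>0$, let $p_\epsilon(y)=\epsilon/\{\pi(y^2+\epsilon^2)\}$. Convolve the law of $M_2$ with $p_\epsilon$. The resulting distribution function and density are
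$$H_t(\theta)=1-\frac1\pi\operatorname{Im}L_2(\theta+i\epsilon),\qquad h_t(\theta)=\mathbb E\,p_\epsilon(\theta-M_2)>0.$$
Since $L_2=\eta_2^{-1}\log G_2$ and $G_2$ has no zeros, Step 1 shows that $H_t(\theta)$ is Lipschitz in $t$, locally uniformly in $\theta$, and differentiable at each $t\in\mathcal D$. Cauchy's formula shows that $h_t(\theta)$ is jointly continuous.

It follows that each quantile $q_t^\epsilon(u)=H_t^{-1}(u)$ is Lipschitz in $t$. On $\mathcal D$, its derivative is $-\dot H_t/h_t$ evaluated at $q_t^\epsilon(u)$. By (A.10),
$$\dot H_t(\theta)=-\mathbb E[b(M_2)\,p_\epsilon(\theta-M_2)].$$
The Cauchy–Schwarz inequality now gives
$$\int_0^1\dot q_t^\epsilon(u)^2\,du=\int_{\mathbb R}\frac{\dot H_t(\theta)^2}{h_t(\theta)}\,d\theta\le\mathbb E\,b(M_2)^2=(1-\eta_2)\|\psi_2\|^2.$$

Define the measurable function
$$\kappa(t)=(1-\eta_2)^{-1/2}\sup_{n\ge1}\|\dot q_t^{1/n}\|_{L^2(0,1)},\qquad t\in\mathcal D.$$
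Then $\kappa(t)\le\|\psi_2\|$. For $s<t$, Minkowski's inequality gives
$$\|q_t^{1/n}-q_s^{1/n}\|_{L^2(0,1)}\le\sqrt{1-\eta_2}\int_s^t\kappa.$$
As $n\to\infty$, $q_t^{1/n}$ converges almost everywhere to the quantile function of $M_2$. That function equals $Q_{\tau,k_2}(F_t)$ at $u=(1-\eta_2)\int_0^\tau\omega_{k_2}$. By Fatou's lemma,
$$\|e_{k_2}(F_t)-e_{k_2}(F_s)\|_{k_2}\le\int_s^t\kappa.$$
This proves (i) and gives $v_{k_2}\le\kappa$ almost everywhere. Part (ii) follows from (A.11).

*Step 5: the endpoint $k_2=2$.* Choose $k'\in(k_1,2)$. By the preceding steps, the $k'$-path is Lipschitz, and
$$\|e_k(F_t)-e_k(F_s)\|_k\le\int_s^tv_{k'},\qquad k'<k<2.$$
As $k\uparrow2$, dominated convergence in (2.1) gives $Q_{\tau,k}\to Q_{\tau,2}$. Also $\omega_k(\tau)\to\omega_2(\tau)$ for $\tau\ne1/2$. Fatou's lemma extends the bound to $k=2$. Thus the expectile path is Lipschitz, with $v_2\le v_{k'}$ almost everywhere. The result for the pair $(k_1,k')$ completes the proof. ∎

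### Proof of Theorem 3

Equivariance shows that (c) implies (b) and (d), and (b) implies (a). We show that each of (a) and (d) makes $e_k(F_x)$ independent of $x$ for some $k\in\mathcal K$.

Assume (a), and take $k_1<k_2$ in $\mathcal K$. Let $x(t)$ be a Lipschitz path in $\mathcal X$. By Theorem 1(ii) and Assumption 1, the path $y(t)=x(t)/\sigma(x(t))$ is Lipschitz. For $j=1,2$,
$$e_{k_j}(F_{x(t)})=y(t)^\top\{\beta(\cdot,k_j)-\bar\beta\},\qquad v_{k_j}(t)^2=\dot y(t)^\top\Sigma\,\dot y(t).$$
The two speeds are equal, so Theorem 2 forces them to vanish almost everywhere. By Assumption 2(i), $e_{k_1}(F_x)$ is constant on $\mathcal X$.

Assume (d), with $k\in\mathcal K$ and $\sigma(x)=x^\top\gamma$. Assumption 2(ii) gives $\Sigma=\gamma\gamma^\top$. Hence
$$\langle e_k(F_x),e_k(F_{x'})\rangle_k=\frac{x^\top\Sigma x'}{\sigma(x)\sigma(x')}=1,$$
and these unit vectors coincide.

In either case, let $e$ be the common shape curve. The standardized law does not depend on $x$, by Lemma 1 when $k<2$ and by the note after (A.7) when $k=2$. The mean is linear by Theorem 1. So is the standard deviation, because $\sigma(x)=\langle x^\top\{\beta(\cdot,k)-\bar\beta\},e\rangle_k$. This is (c). The three possibilities for $\mathcal K$ follow from the equivalence of (a) and (b). ∎

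### Proof of Corollary 1

The curve $t\mapsto e_{k^\star}(F_{x_t})$ is the radial projection of a segment that avoids the origin. It is therefore a great-circle arc of length $\arccos\rho_{k^\star}>0$. By Theorem 2, the path at power $k>k^\star$ is strictly shorter. That path lies on a unit sphere, so its length is at least $\arccos\rho_k$. Hence $\rho_k>\rho_{k^\star}$.

Put $a_k=(1-t)\sigma_0e_k(F_{x_0})+t\sigma_1e_k(F_{x_1})$. Since $\|a_{k^\star}\|_{k^\star}=\sigma_t$,
$$\|a_k\|_k^2-\sigma_t^2=2t(1-t)\sigma_0\sigma_1(\rho_k-\rho_{k^\star}).$$
The mean is linear, so the norm to be bounded equals $\|\sigma_te_k(F_{x_t})-a_k\|_k$. This is at least $\|a_k\|_k-\sigma_t$. Both $\|a_k\|_k$ and $\sigma_t$ are at most $(1-t)\sigma_0+t\sigma_1$, and the bound follows. ∎

### Proof of Theorem 4

Let $F_0$ have density $f_0(y)\propto(1+y^2)^{-3}$. Choose a nonzero $b\in C_c^\infty((1,2))$ and put $\phi_t(y)=y+tb(y)$. For small $|t|$, this is an increasing diffeomorphism. We construct laws $F_t$ with finite variance such that
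$$Q_{\tau,k}(F_t)=\phi_t\bigl(Q_{\tau,k}(F_0)\bigr),\qquad 0<\tau<1.\tag{A.12}$$
Such a model is linear in $(1,t)$ at power $k$. It is not a location–scale model, because $Q_{\cdot,k}(F_0)$ maps onto $\mathbb R$ and $\phi_t$ is not affine for $t\neq0$. Theorem 3 then gives $\mathcal K=\{k\}$.

*Case $k=1$.* Take the law of $\phi_t(Y)$, where $Y\sim F_0$.

*Case $k=2$.* Let $D_0(\theta)=\mathbb E|Y-\theta|$. Define
$$D_t(\phi_t(\theta))=D_0(\theta)\,\phi_t(\theta)/\theta,\qquad 1\le\theta\le2,$$
and put $D_t=D_0$ elsewhere. The difference $D_t-D_0$ is smooth, is supported in $[1,2]$, and tends to zero in $C^2$ as $t\to0$. For small $|t|$, the function $f_t=f_0+(D_t-D_0)''/2$ is therefore a positive density with mean zero and $\int|y-\theta|f_t(y)\,dy=D_t(\theta)$. The relation $2\tau-1=\theta/D_t(\theta)$ gives (A.12).

*Case $1<k<2$.* Taking the residue at $y=-i$ shows that
$$G_0(z)=\int(z-y)^\eta f_0(y)\,dy,\qquad\operatorname{Im}z\ge0,$$
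is a linear combination of $(z+i)^{\eta-j}$, $j=0,1,2$. In particular, $H=1-\arg G_0/(\pi\eta)$ is smooth on $\mathbb R$. Set
$$h_t=H\circ\phi_t^{-1}-H,\qquad E_t(z)=\exp\Bigl\{\eta\int\frac{h_t(m)}{z-m}\,dm\Bigr\},\qquad G_t=G_0E_t.$$
The function $h_t$ is supported in $[1,2]$ and tends to zero in every $C^n$ norm as $t\to0$. Hence $E_t$ extends smoothly to the closed upper half-plane, is real on $\mathbb R\setminus[1,2]$, and satisfies
$$|(E_t-1)^{(j)}(z)|\le\epsilon_t(1+|z|)^{-1-j},\qquad j=0,1,2,$$
where $\epsilon_t\to0$. The Plemelj formula gives $\arg E_t(\theta)=-\pi\eta\,h_t(\theta)$. Therefore
$$\arg G_t(\theta)=\arg G_0(\phi_t^{-1}(\theta)).\tag{A.13}$$

Define real functions $u_t^\pm$ by $G_t(\theta)=u_t^-(\theta)+e^{i\pi\eta}u_t^+(\theta)$, and put
$$f_t(\theta)=\frac{\sin\pi\eta}{\pi\eta}\int_0^\infty(u_t^+)''(\theta+s)\,s^{-\eta}\,ds=\frac{\sin\pi\eta}{\pi\eta}\int_0^\infty(u_t^-)''(\theta-s)\,s^{-\eta}\,ds.\tag{A.14}$$
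The two expressions are $(\pi\eta)^{-1}\operatorname{Im}\int G_t''(\theta+\zeta)\zeta^{-\eta}\,d\zeta$ along the rays $\arg\zeta=0$ and $\arg\zeta=\pi$. They agree by Cauchy's theorem, since $G_t''(z)=O(|z|^{\eta-2})$. At $t=0$ they return $f_0$, by Fubini's theorem and the identity $\mathrm B(1+\eta,1-\eta)=\pi\eta/\sin\pi\eta$.

For $\theta\ge2$, we have $u_t^+=u_0^+E_t$ and
$$|(u_0^+)^{(j)}(\theta)|=\Bigl|\int_0^\infty s^\eta f_0^{(j)}(\theta+s)\,ds\Bigr|\le C\theta^{\eta-5-j},\qquad j=0,1,2.$$
Together with the bounds on $E_t$, this gives $|(u_t^+-u_0^+)''(\theta)|\le C\epsilon_t(1+\theta)^{\eta-8}$ for all $\theta\ge0$. The corresponding bound holds for $u_t^-$ on $\theta\le0$. Using the two expressions in (A.14) on the two half-lines, we obtain
$$|f_t(\theta)-f_0(\theta)|\le C\epsilon_t(1+|\theta|)^{-7}.$$
Thus $f_0/2\le f_t\le2f_0$ for small $|t|$. The function $f_t$ is continuous by dominated convergence.

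The same beta identity gives
$$\int(y-\theta)_+^\eta f_t(y)\,dy=\int_\theta^\infty(y-\theta)(u_t^+)''(y)\,dy=u_t^+(\theta),$$
and similarly $\int(\theta-y)_+^\eta f_t(y)\,dy=u_t^-(\theta)$. Let $F_t$ have density proportional to $f_t$. By (A.13), its ratio $u^+/u^-$ at $\theta$ equals that of $F_0$ at $\phi_t^{-1}(\theta)$. Equation (2.1) now gives (A.12). ∎

## Appendix B. An auxiliary lemma

The following identities are classical; see Carlson (1977) for Dirichlet averages such as (a).

**Lemma 5.** *Let $a,b,c>0$.*

*(a) If $W\sim\mathrm{Beta}(a,b)$ and $u,v$ both lie in the open upper half-plane, or both in the open lower half-plane, then*
$$\mathbb E\{Wu+(1-W)v\}^{-a-b}=u^{-a}v^{-b}.$$

*(b) The product of independent $\mathrm{Beta}(a,b)$ and $\mathrm{Beta}(a+b,c)$ variables has law $\mathrm{Beta}(a,b+c)$.*

*(c) If $0<\delta<a$ and $\pm\operatorname{Im}u>0$, then*
$$\int_0^{\pm i\infty}(u+\zeta)^{-a}\zeta^{\delta-1}\,d\zeta=\mathrm B(\delta,a-\delta)\,u^{\delta-a}.$$

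### Proof of Lemma 5

For purely imaginary $u$ and $v$, (a) and (c) reduce to Euler's beta integral by substitution. Analytic continuation gives the general case. Part (b) follows by comparing moments. ∎
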